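\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\w}{\mathbf{w}}

\title{A Short Proof of the Miller--Yang Reduction for a Hierarchy of Risk-Neutral Agents: A Total-Surplus Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Miller and Yang that reduces contract design for a chain of agents, with utilities concave in effort and linear in payments, to a control problem with one state variable. Payments between agents cancel in a weighted sum of their utilities, and the martingale argument for a single unconstrained agent applies to this sum. The original statement specifies no integrability and is false without any. We work under $L^p$ conditions which allow unbounded efforts. The two problems have the same value if the top player's utility is continuous with growth of order at most $p$, or if the control problem has a bounded maximizer that can be computed from the observed output.
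\end{abstract}

\section{Introduction}

In a principal-agent problem, one party pays another for an effort that he sees only through a noisy output. Sannikov \cite{San} turned such problems into control problems by representing the agent's continuation value as a stochastic integral. Cvitani\'c, Possama\"i and Touzi \cite{CPT} proved a general version using second-order backward equations. Simpler treatments for one agent are due to Chiusolo and Hubert \cite{CH} and, in discrete time, to Ekren and Nadtochiy \cite{EN}.

Miller and Yang \cite{MY} study a chain
\[P_0\rightarrow P_1\rightarrow\cdots\rightarrow P_N\]
in which each player observes and pays only the next one. Their main result, Theorem~2 of \cite{MY}, reduces the problem of Player 0 to a control problem with a one-dimensional state. They first solve a generalized two-player problem with constrained effort and non-concave utility, using concave envelopes based on \cite{EMY}. They then rewrite each player's problem in that form, and obtain observable payments from an optimal feedback control whose existence is taken for granted. We know of no other proof. Hubert \cite{Hub} treats a different hierarchical model, with volatility control, level by level through second-order backward equations.

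The main idea of this paper is to add up the agents' utilities, with weights that cancel the payments among them. We call the result the \emph{total surplus}.

First, the surplus gives incentive compatibility at all levels at once. A deviating player must leave his subordinates their minimum utilities, so he gains only if the surplus increases. Second, a player can obtain any piecewise constant total effort from his subordinates at the least possible cost. Hence no piecewise constant effort yields more surplus than a feasible contract does, and Sannikov's argument applies as for one unconstrained agent. The proof needs no generalized two-player problem, no measurable selection, no backward equation and no dynamic programming. The iterated envelopes turn out to be ordinary sup-convolutions.

The ingredients are classical. That agents who can contract with one another behave as one agent is familiar from static models \cite{HM,Itoh}. The form of the payments and the martingale computations come from \cite{San,MY}. The use of piecewise constant drifts to pass between filtrations follows Bou\'e and Dupuis \cite{BD}. Our contribution is to combine them into a direct proof.

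Section~\ref{sec:setting} states the model and the theorem, including the integrability and regularity conditions that \cite{MY} leaves unstated. Section~\ref{sec:agg} introduces the surplus and two lemmas, and Section~\ref{sec:main} completes the proof. Sections~\ref{sec:details} and~\ref{sec:ex}, which the proof does not use, give an explicit form of the control set and two examples.

\section{Problem Formulation}\label{sec:setting}

\subsection{Mathematical Setup}

Fix $T,\sigma>0$, an exponent $p\in(1,\infty)$, and a Brownian motion $B$. Filtrations are augmented, processes are $\F^B$-progressive, and relations between processes hold $dt\otimes d\PP$-a.e. Integrals without limits run over $[0,T]$. Let $\mathbb{H}^p$ be the set of processes $Z$ with $(\int Z^2dt)^{1/2}\in L^p$, let $\mathbb{W}$ be the law of $\sigma B$, and write
\[X^S(t):=\int_0^tS\,ds+\sigma B(t).\]

Player $k\geq1$ exerts a real-valued effort $A_k$. His output is
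\[X_k:=X^{S_k},\qquad S_k:=A_k+\cdots+A_N.\]
His effort must be $\F^{X_{k+1}}$-progressive, where $X_{N+1}:=\sigma B$. He is paid $R_k(X_k)$, where $R_k$ is a Borel function on $C[0,T]$. With $R_{N+1}:=0$, the utilities are
\begin{align*}
J^k&:=\E\Big[\int r^k(A_k)\,dt+R_k(X_k)-\beta_kR_{k+1}(X_{k+1})\Big],\qquad 1\le k\le N,\\
J^0&:=\E\Big[\int S_1\,dt+q^0(R_1(X_1))\Big].
\end{align*}
Here $r^k:\R\to\R$ is concave, $\beta_k\geq0$, and $q^0:\R\to\R$ is Borel. An expectation with infinite negative part is read as $-\infty$.

Write $A_{k:N}:=(A_k,\dots,A_N)$. A contract $(A_{k:N},R_{k:N})$ as above is \emph{admissible} if, for every $j\geq k$ and every constant $c$,
\begin{gather}
A_j\in\mathbb{H}^p,\qquad \int|r^j(A_j)|\,dt\in L^p,\label{intA}\\
\sup\big\{\E|R_j(X^S)|^p : |S|\leq|S_j|+c\big\}<\infty.\label{intR}
\end{gather}
These are versions for unbounded efforts of the moment conditions in \cite{CPT}. Let $\mathcal{A}$ be the set of efforts $A=A_{1:N}$ that satisfy the information constraints and \eqref{intA}.

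\subsection{Economic Problem}

Player $k$ requires a utility of at least $\w_k\in\R$.

\begin{definition}
An admissible contract $(A_{k:N},R_{k:N})$ is \emph{feasible} if
\begin{itemize}
\item its tail $(A_{k+1:N},R_{k+1:N})$ is feasible, the empty tail being feasible by convention;
\item $J^k\geq\w_k$ (individual rationality);
\item no admissible contract with the same $R_k$ and a feasible tail has a larger $J^k$ (incentive compatibility).
\end{itemize}
\end{definition}

The problem of Player 0 is
\begin{equation}\label{opt}
\sup\big\{J^0 : (A_{1:N},R_{1:N})\text{ is feasible}\big\}.
\end{equation}
This is problem (2) of \cite{MY}, read as in the proof given there: a deviating player must respect the constraints of those below him. Otherwise he could always replace $R_{k+1}$ by $R_{k+1}-1$.

\subsection{Main Result}

Let $\gamma_{k,j}:=\beta_k\cdots\beta_{j-1}$, with $\gamma_{k,k}:=1$, and set
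\[\mu_k(a_k,\dots,a_N):=\sum_{j\geq k}\gamma_{k,j}r^j(a_j),\qquad \w_k^*:=\sum_{j\geq k}\gamma_{k,j}\w_j.\]
The envelopes and touching sets of \cite{MY} are defined for $k=N,\dots,1$, starting from the one-point set $\Gamma_{N+1}:=\R^0$. The function $\hat\phi_k$ is the least concave function on $\R$ such that
\[\hat\phi_k(1^\top a)\geq\mu_k(a)\qquad\forall a\in\R\times\Gamma_{k+1},\]
and $\Gamma_k\subseteq\R\times\Gamma_{k+1}$ is the set where equality holds. If there is no finite majorant, then $\hat\phi_k:=+\infty$. In that case, or if $\Gamma_{k+1}$ is empty, $\Gamma_k$ is empty. With $\partial$ denoting the super-gradient, put
\[G_k:=\{(a,y) : a\in\Gamma_k,\ y\in\partial\hat\phi_k(1^\top a)\}.\]

A \emph{control} is a triple $(w,A,Y)\in[\w_1^*,\infty)\times\mathcal{A}\times\mathbb{H}^p$ such that $(A,Y)$ takes values in $G_1$. Its terminal state is
\begin{equation}\label{W}
W(T):=w+\int\big(S_1Y-\mu_1(A)\big)dt-\int Y\,dX_1=w-\int\mu_1(A)\,dt-\sigma\int Y\,dB.
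\end{equation}
The reduced problem is
\begin{equation}\label{reform}
\sup\Big\{\E\Big[\int S_1\,dt+q^0(W(T))\Big] : (w,A,Y)\text{ is a control}\Big\}.
\end{equation}

Call $A_{k:N}$ \emph{verifiable} if each of $X_k,\dots,X_N$ generates $\F^B$. The information constraints then hold automatically. For $A\in\mathcal{A}$ we have $\F^{X_1}\subseteq\cdots\subseteq\F^{X_N}\subseteq\F^B$, so $A$ is verifiable whenever $S_1$ is $\F^{X_1}$-progressive.

\begin{theorem}\label{thm:main}
Let each $r^k$ be concave and each $\beta_k\geq0$, and define admissibility by \eqref{intA}--\eqref{intR}.
\begin{enumerate}
\item[(i)] For every feasible contract $(A,R)$ there is a control $(w,A,Y)$ with $W(T)=R_1(X_1)$.
\item[(ii)] Every control with bounded and verifiable $A$ arises in this way from a feasible contract.
\item[(iii)] For every control $(w,A,Y)$ there are controls $(w,A^n,Y^n)$ as in (ii) such that $\E\int|A^n-A|\,dt\to0$ and $W^n(T)\to W(T)$ in $L^p$.
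\end{enumerate}
Suppose also that $q^0$ is continuous with $|q^0(x)|\leq C(1+|x|^p)$, or that \eqref{reform} has a maximizer as in (ii). Then \eqref{opt} and \eqref{reform} have the same value, and the correspondences (i) and (ii) carry maximizers to maximizers. If $q^0$ is nonincreasing, one may fix $w=\w_1^*$ in \eqref{reform}.
\end{theorem}

With $w=\w_1^*$, this is the equivalence in \cite[Theorem~2]{MY}. That statement lists no hypothesis on $q^0$, but its proof uses that $q^0$ is decreasing and that there is a verifiable optimal feedback control. Part (iii) removes the need for such a control when $q^0$ satisfies the continuity and growth condition. Some integrability condition is unavoidable, as Section~\ref{sec:ex} shows.

\section{The Aggregate Agent}\label{sec:agg}

\subsection{Total Surplus}

Since $\gamma_{k,j}\beta_j=\gamma_{k,j+1}$, the payments below Player $k$ cancel in the sum
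\begin{equation}\label{surplus}
\sum_{j\geq k}\gamma_{k,j}J^j=\E\Big[R_k(X_k)+\int\mu_k(A_{k:N})\,dt\Big]=:U_k[A_{k:N},R_k].
\end{equation}
The right side is the utility of one agent who performs all the efforts and receives $R_k$.

\subsection{Concave Envelopes}

The best way for this agent to divide a total effort $s$ is worth
\[\phi_k(s):=\sup\{\mu_k(a) : a\in\R^{N-k+1},\ 1^\top a=s\}.\]
This function is concave and never $-\infty$, so it is either finite everywhere or identically $+\infty$.

\begin{lemma}\label{lem:env}
Suppose that $\Gamma_{k+1}\neq\emptyset$.
\begin{enumerate}
\item[(a)] Every $a\in\R^{N-k+1}$ can be replaced by a point of $\R\times\Gamma_{k+1}$ with the same sum, without decreasing $\mu_k$. Hence $\hat\phi_k=\phi_k$.
\item[(b)] For $a\in\R\times\Gamma_{k+1}$, we have $(a,y)\in G_k$ if and only if
\begin{equation}\label{support}
\mu_k(a+b)-\mu_k(a)\leq y\,1^\top b\qquad\forall b\in\R^{N-k+1}.
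\end{equation}
\item[(c)] If $\Gamma_k\neq\emptyset$, then $\Gamma_k$ contains a point with any prescribed sum.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $k=N$ is clear, and we use downward induction.

(a) By (c) at level $k+1$, the tail of $a$ can be replaced by a point of $\Gamma_{k+1}$ with the same sum. By (a) at that level, this point maximizes $\mu_{k+1}$ for the given sum. So $\mu_k=r^k+\beta_k\mu_{k+1}$ does not decrease. Thus $\phi_k$ is unchanged if the supremum is restricted to $\R\times\Gamma_{k+1}$. Being concave, it equals $\hat\phi_k$.

(b) Let $s=1^\top a$. Maximizing over $b$ with sum $u$ turns \eqref{support} into $\phi_k(s+u)\leq\mu_k(a)+yu$ for all $u$. Since $\mu_k(a)\leq\phi_k(s)$, this says exactly that $\mu_k(a)=\phi_k(s)$ and $y\in\partial\phi_k(s)$.

(c) Here $\phi_k$ is finite, so there is some $(c,y)\in G_k$. By (b), $c$ maximizes $\mu_k(a)-y1^\top a$. This is a sum of concave functions of single coordinates, so moving coordinates toward those of $c$ does not decrease it. Let $a$ have sum $s\geq1^\top c$. Raise each $a_j<c_j$ to $c_j$, then move straight toward $c$ until the sum is $s$ again. This takes $a$ into the compact set $\{a\geq c,\ 1^\top a=s\}$ without decreasing $\mu_k$. So $\phi_k(s)$ is attained, and by (a) it is attained in $\Gamma_k$. The case $s\leq1^\top c$ is symmetric.
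\end{proof}

\subsection{Step Efforts}

A \emph{step process} is a finite sum $\sum_iZ_i\mathbf{1}_{(t_i,t_{i+1}]}$ over a deterministic partition of $[0,T]$, where $Z_i$ is $\F^B(t_i)$-measurable and takes finitely many values. We use four textbook facts \cite{KS,RY}.
\begin{itemize}
\item Step processes are dense among the progressive processes in $L^2(dt\otimes d\PP)$.
\item (Girsanov.) If $\int\theta^2dt\leq K$, then $B-\int_0^\cdot\theta\,dt$ is a Brownian motion under the measure with density $L=\exp(\int\theta\,dB-\frac12\int\theta^2dt)$. Each moment of $L$ and $1/L$ is bounded in terms of $K$. By stopping, the law of $X^S$ is absolutely continuous with respect to $\mathbb{W}$ for $S\in\mathbb{H}^p$.
\item (Burkholder--Davis--Gundy.) For $q\geq1$ we have $\E|\int Z\,dB|^q\leq C_q\E(\int Z^2dt)^{q/2}$. The integral has mean zero if the right side is finite.
\item (Martingale representation.) Every $\F^B(T)$-measurable $\xi\in L^p$ equals $\E\xi+\int Z\,dB$ for some $Z\in\mathbb{H}^p$.
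\end{itemize}

\begin{lemma}\label{lem:step}
\leavevmode
\begin{enumerate}
\item[(a)] If $S$ is a step process, then $X^S$ generates $\F^B$. In particular, step efforts are verifiable.
\item[(b)] A process $Z$ with values in a bounded set $G\subseteq\R^d$ is a limit in measure of $G$-valued step processes.
\item[(c)] Let $S^n\to S\in\mathbb{H}^p$ in measure, with $|S^n|\leq|S|+c$. Then $R(X^{S^n})\to R(X^S)$ in probability for every Borel $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $B$ has been recovered from $X^S$ up to time $t_i$, then $S$ is known on $(t_i,t_{i+1}]$. Subtracting the drift recovers $B$ on that interval.

(b) Take step processes $Z^n\to Z$ and round each value to a nearest point of a finite $1/n$-net in $G$. The result is within $2|Z^n-Z|+1/n$ of $Z$.

(c) Switch off all drifts when $\int_0^tS^2ds$ reaches a large constant. This matters only on an event of small probability, so we may assume that $\int S^2dt$ is bounded. By Girsanov's theorem and the Cauchy--Schwarz inequality,
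\[\E|g(X^{S^n})|+\E|g(X^S)|\leq C\|g\|_{L^2(\mathbb{W})}\]
for every Borel $g$, with $C$ independent of $n$ and $g$. For bounded continuous $g$ we have $g(X^{S^n})\to g(X^S)$ in $L^1$, because $\E\int|S^n-S|\,dt\to0$. By density, the same holds for all $g\in L^2(\mathbb{W})$. Take $g=\arctan R$.
\end{proof}

\section{Contracts for the Hierarchy}\label{sec:main}

\subsection{The Contract}

If $A_{k:N}$ takes values in $\Gamma_k$, then $\hat\phi_j$ is finite and concave for every $j\geq k$. So there are processes $Y_j\in\partial\hat\phi_j(S_j)$, for instance the right derivatives. They are bounded if $A_{k:N}$ is bounded.

\begin{proposition}\label{prop:suff}
Let $A_{k:N}$ be bounded, verifiable and $\Gamma_k$-valued, and let $Y_j\in\partial\hat\phi_j(S_j)$ for $j\geq k$. Then there is a feasible contract $(A_{k:N},R_{k:N})$ such that, for all $j\geq k$, we have $J^j=\w_j$ and
\[R_j(X_j)=\w_j^*+\int\big(S_jY_j-\mu_j(A_{j:N})\big)dt-\int Y_j\,dX_j.\]
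\end{proposition}

\begin{proof}
Fix $j\geq k$. Since $X_j$ generates $\F^B$, we can write $(A_{j:N},Y_j)(t)=(a,y)(t,X_j)$ for a bounded predictable functional $(a,y)$ on path space. By Lemma~\ref{lem:env}(b), it satisfies \eqref{support} at level $j$ along $X_j$. Wherever else this fails, redefine it to be a fixed point of $G_j$. Set
\begin{equation}\label{pay}
R_j(x):=\w_j^*+\int\big(y\,1^\top a-\mu_j(a)\big)dt-\int y\,dx,
\end{equation}
using a Borel version of the It\^o integral under $\mathbb{W}$. By absolute continuity, this formula holds along the output $X_j'$ of any effort $A'=A'_{j:N}$ that satisfies \eqref{intA}. With $(a,y)$ evaluated along $X_j'$, it gives
\begin{equation}\label{verify}
R_j(X_j')+\int\mu_j(A')\,dt=\w_j^*+\int\big[\mu_j(A')-\mu_j(a)-y\,1^\top(A'-a)\big]dt-\sigma\int y\,dB.
\end{equation}
The bracket is nonpositive, and it vanishes if $A'=A_{j:N}$. So $U_j[A',R_j]\leq\w_j^*$, with equality for $A_{j:N}$.

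The contract is admissible because $A_{k:N}$ and the functionals $(a,y)$ are bounded. By \eqref{surplus}, the equalities $U_j=\w_j^*$ for all $j\geq k$ give $J^j=\w_j$. A deviation of Player $j$ with a feasible tail leaves each Player $i>j$ at least $\w_i$. By \eqref{surplus} again, it leaves Player $j$ at most $\w_j^*-\sum_{i>j}\gamma_{j,i}\w_i=\w_j$.
\end{proof}

\begin{remark}
Boundedness serves only for integrability. The proof applies to an unbounded verifiable effort whenever \eqref{pay} defines an admissible contract and the last integral in \eqref{verify} has mean zero for every admissible effort, as is tacitly assumed in \cite{MY}.
\end{remark}

\subsection{Optimality for Player 0}

Conversely, every feasible contract has this form, up to an added constant.

\begin{proposition}\label{prop:nec}
Let $(A_{k:N},R_{k:N})$ be feasible. Then there are $w\geq\w_k^*$ and $Y\in\mathbb{H}^p$ such that $(A_{k:N},Y)$ takes values in $G_k$ and
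\begin{equation}\label{rep}
R_k(X_k)+\int\mu_k(A_{k:N})\,dt=w-\sigma\int Y\,dB.
\end{equation}
\end{proposition}

\begin{proof}
Write $A$, $R$, $\mu$ for $A_{k:N}$, $R_k$, $\mu_k$. Martingale representation gives \eqref{rep} with $w=U_k[A,R]$, and $w\geq\w_k^*$ by \eqref{surplus}. By downward induction, the tail of $A$ takes values in $\Gamma_{k+1}$, which is therefore nonempty. By Lemma~\ref{lem:env}(b), it remains to prove \eqref{support} for $(A,Y)$.

\emph{Step 1: $U_k[A',R]\leq w$ for every step effort $A'$.}
Apply Lemma~\ref{lem:env}(a) to each value of $A'$. This leaves the output $X_k'$ unchanged and does not decrease the surplus, so we may assume that the tail of $A'$ lies in $\Gamma_{k+1}$. By Proposition~\ref{prop:suff}, there are payments that make this tail feasible and give each Player $j>k$ exactly $\w_j$. Together with $R$, they form an admissible deviation for Player $k$. He does not gain from it, by incentive compatibility. The others do not gain, since they had at least $\w_j$ before. Now sum as in \eqref{surplus}.

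\emph{Step 2: change of measure.}
For a bounded $\R^{N-k+1}$-valued process $h$, let $\PP^h$ be the Girsanov measure under which $B^h:=B-\sigma^{-1}\int_0^\cdot1^\top h\,dt$ is a Brownian motion. We claim that
\begin{equation}\label{shift}
\E^h\Big[R(X^{1^\top\alpha})+\int\mu(\alpha+h)\,dt\Big]\leq w
\end{equation}
for $\alpha=A$, provided that $h$ vanishes on $\{|A|>c\}$ for some constant $c$.

First let $\alpha$ and $h$ be any step processes. By Lemma~\ref{lem:step}(a), $B^h$ generates $\F^B$, so $\alpha+h$ is a step functional of $B^h$. Let $A'$ be the same functional of $B$. Since $X^{1^\top\alpha}=\int_0^\cdot1^\top(\alpha+h)\,dt+\sigma B^h$, the left side of \eqref{shift} equals $U_k[A',R]$, and Step 1 applies.

Now pass to the limit twice: to all bounded $(\alpha,h)$ by Lemma~\ref{lem:step}(b), and then, with $h$ as in the claim, along $\alpha=A\mathbf{1}_{\{|A|\leq m\}}$ as $m\to\infty$. Each time, the variable inside the expectation converges in probability, by Lemma~\ref{lem:step}(c) and dominated convergence. It is bounded in $L^p$ by \eqref{intA} and \eqref{intR}; in the second limit we use $|\mu(\alpha+h)|\leq|\mu(A)|+C$. The densities converge in probability and are bounded in every $L^q$, $q<\infty$. So the expectations converge, which proves the claim.

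\emph{Step 3: the pointwise inequality.}
Substitute \eqref{rep} into \eqref{shift} and use $\sigma\,dB=\sigma\,dB^h+1^\top h\,dt$. By H\"older's inequality, $(\int Y^2dt)^{1/2}\in L^1(\PP^h)$, so $\E^h\int Y\,dB^h=0$. Therefore
\[\E^h\int\big[\mu(A+h)-\mu(A)-Y\,1^\top h\big]dt\leq0.\]
For a fixed vector $b$, take $h=b\mathbf{1}_D$ with $D:=\{|A|\leq c,\ \mu(A+b)-\mu(A)>Y1^\top b\}$. Since $\PP^h$ is equivalent to $\PP$, the set $D$ is null. Let $b$ and $c$ range over rational values. Then \eqref{support} follows by continuity of $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) is Proposition~\ref{prop:nec} with $k=1$. For (ii), apply Proposition~\ref{prop:suff} with $Y_1=Y$ and add the constant $w-\w_1^*\geq0$ to $R_1$, which preserves feasibility.

For (iii), replace $(A,Y)$ by a fixed point of $G_1$ on $\{|A|+|Y|>m\}$. Then approximate the result by uniformly bounded $G_1$-valued step processes, which are verifiable, using Lemma~\ref{lem:step}. In both approximations, the efforts converge in $L^1(dt\otimes d\PP)$ and the last expression in \eqref{W} converges in $L^p$, by dominated convergence and the Burkholder--Davis--Gundy inequality.

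By (i), the value of \eqref{opt} is at most that of \eqref{reform}. By (ii), it is at least the supremum over bounded verifiable controls. This supremum is the value of \eqref{reform} if such a control is a maximizer. By (iii), the same holds if $q^0$ is continuous with the stated growth, since $\xi\mapsto\E q^0(\xi)$ is then continuous on $L^p$. Both correspondences preserve the utility of Player 0, so they preserve maximizers. Finally, if $q^0$ is nonincreasing, lowering $w$ to $\w_1^*$ does not decrease that utility.
\end{proof}

\section{Details on the Touching Sets}\label{sec:details}

When every $\beta_k$ is positive, the control set can be found without iteration.

\begin{corollary}\label{cor}
Let $\beta_1,\dots,\beta_{N-1}>0$. Then $(a,y)\in G_1$ if and only if $y/\gamma_{1,j}\in\partial r^j(a_j)$ for every $j$. If, in addition, every $r^j$ is strictly concave and $\Gamma_1\neq\emptyset$, then $a\mapsto1^\top a$ is an isometry from $\Gamma_1$, with the $\ell^1$ distance, onto $\R$.
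\end{corollary}

\begin{proof}
For $k=1$, inequality \eqref{support} separates into the stated conditions. Conversely, these conditions give \eqref{support} for $(a_{k:N},y/\gamma_{1,k})$ at every level $k$. By Lemma~\ref{lem:env}(b), this pair lies in $G_k$ for $k=N,\dots,1$.

Under strict concavity, each $a_j$ is a nonincreasing function of $y$. So any two points $a,a'\in\Gamma_1$ are ordered coordinatewise, and $\|a-a'\|_1=|1^\top a-1^\top a'|$. Surjectivity is Lemma~\ref{lem:env}(c).
\end{proof}

For positive $\beta_k$, this recovers the one-dimensional parameterization in \cite[Theorem~4]{MY}. Nonemptiness must be assumed: it fails for $N=2$, $\beta_1=1$, $r^1(a)=-e^{a}$ and $r^2(a)=-e^{-a}$.

\section{Examples: Quadratic and Quartic Utilities}\label{sec:ex}

Take the data of \cite[Section~6]{MY}: $r^k(a)=-\frac12\alpha_k^2a^2$, $\w_k=0$ and $q^0(x)=-\frac12\alpha_0^2x^2$. Assume that all $\alpha_k$ and $\beta_k$ are positive. By Corollary~\ref{cor}, $\Gamma_1$ is the line spanned by the vector $g$ with $g_j=1/(\gamma_{1,j}\alpha_j^2)$, and $\hat\phi_1(s)=-s^2/(2\cdot1^\top g)$. Theorem~\ref{thm:main} applies with $p=2$. Although $q^0$ is not monotone, one may still fix $w=0$. Indeed, $\E W(T)\geq0$ when $w=0$, so raising $w$ increases $\E[W(T)^2]$.

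The second example shows that the equivalence fails if $Y$ is only required to be progressive. Let $N=T=\sigma=1$, $\w_1=0$, $r^1(a)=-a^4/4$ and $q^0(x)=-x$. By individual rationality, every feasible contract has
\[J^0\leq\E\int(A-A^4/4)\,dt\leq3/4.\]
Now let $A(t)=(1-t)^{-1/6}$ until $\int_0^t(1-s)^{-1/2}dB$ first reaches $-K$, and let $A(t)=0$ afterwards. This level is reached before time 1, because the quadratic variation diverges. The effort satisfies \eqref{intA}, and $(A,-A^3)$ takes values in $G_1$. With $w=0$ and $Y=-A^3$, formula \eqref{W} gives $W(T)\leq3/4-K$. Since $K>0$ is arbitrary, the reduced problem would have infinite value.

\end{document}
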